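# Lower Bounds for Learning a Strongly Variationally Stable Equilibrium of a Non-Convex Game from Exact Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a strongly variationally stable Nash equilibrium can be learned from $t$ exact payoff queries when the costs have bounded gradients but need not be convex. Fix $N\ge2$ players with scalar actions and a gradient bound of at least eight times the stability constant. If queries have $K$ binary digits, with $C\log t\le K\le t^{o(1)}$, the minimax mean squared error is $t^{-1-2/(N-1)+o(1)}$ for randomized algorithms and $t^{-2/(N-1)+o(1)}$ for deterministic ones. In this model, therefore, the two-point rate $O(1/t)$ of Tatarenko and Kamgarpour has the best exponent valid for all $N$. The deterministic lower bound also holds at unlimited precision. The randomized one fails at unlimited precision, and it fails for convex games.

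## I. Introduction

In payoff-based learning, players look for an equilibrium using only the values of their costs. For smooth strongly monotone games, one-point gradient play reaches mean squared error $O(t^{-1/3})$ [2], and $O(t^{-1/2})$ under a sharper analysis [3]. Tatarenko and Kamgarpour [1] replaced strong monotonicity by strong variational stability [4] of the equilibrium. For convex games with $N$ players, $d$-dimensional actions and exact payoffs, they obtained $O(Nd/\sqrt t)$ with one-point feedback and $O(N^2d^2/t)$ with two-point feedback. They suggested that these rates are optimal in $t$. They left open both lower bounds in the dimension and the case of non-convex games.

Their evidence for optimality comes from lower bounds in zeroth-order optimization [5]–[7]. Those bounds, like the recent sharp ones for highly smooth objectives [8], rely on randomness in the observations, so they do not apply to exact payoffs. Indeed, with exact and Lipschitz pseudo-gradients, variational stability allows cutting-plane methods that converge geometrically [9]. For exact oracles, a gap between deterministic and randomized methods is known in nonsmooth non-convex optimization [10], but it concerns stationary points in growing dimension.

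To our knowledge, no polynomial lower bound was known for learning a strongly variationally stable (SVS) equilibrium from exact payoffs in fixed dimension. We keep every assumption of [1] except convexity, and fix a bound on the gradients that is at least $8\sqrt d$ times the stability constant. We prove the following.

- Every randomized algorithm with $K$-digit queries has worst-case error $\Omega(K^{-3}t^{-1-2/(N-1)})$, even if it controls all players and sees all payoffs. For scalar actions and a larger gradient bound, this remains true when each cost is strictly pseudo-convex in the player's own action.
- Every deterministic algorithm has worst-case error $\Omega(t^{-2/(N-1)})$, at any precision.
- For scalar actions, centralized algorithms with $O(\log t)$ digits attain both exponents. For every $d$, a symmetric form of the two-point scheme has error $O(Nd/t)$, given enough digits.
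- In convex games, including strongly monotone ones, the randomized error is exponentially small in $\min\{t,K\}$. Thus, without convexity, strong variational stability does not give the rates of strong monotonicity.

Section II sets up the model and Section III describes the algorithms. Section IV states the rates and proves the lower bounds. Section V gives an example and Section VI concludes. The upper bounds are proved in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $e_k$ for a coordinate vector, and $\bar x$ for the mean of the coordinates of $x$. Superscripts index players. The symbol $|E|$ denotes volume, or cardinality if $E$ is finite. For a field $Y:\mathbb R^N\to\mathbb R^N$, $\operatorname{div}Y=\sum_i\partial_iY^i$. Positive constants $c,C$ may change from line to line.

## II. Game Setup and Query Model

Each of $N\ge2$ players chooses $x^i\in A^i=[-1,1]^d$ and pays $J^i(x)$. Put $n=Nd$ and $A=[-1,1]^n$. The pseudo-gradient is $M=(\nabla_{x^i}J^i)_{i=1}^N$.

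**Assumption 1.** Each $J^i$ is infinitely differentiable on $\mathbb R^n$, grows at most quadratically, and satisfies $\|\nabla J^i\|\le G$ on $A$.

**Assumption 2.** There is $a^*\in A$ such that $\langle M(x),x-a^*\rangle\ge\nu\|x-a^*\|^2$ for all $x\in A$.

Under Assumption 2, $J^i(\cdot,a^{*,-i})$ increases along rays from $a^{*,i}$, so $a^*$ is a Nash equilibrium. It is unique, since any equilibrium $y$ satisfies $\langle M(y),y-a^*\rangle\le0$.

Let $\mathcal G$ be the class of these games and let $\kappa=G/\nu$. After dividing the costs by $\nu$, we take $\nu=1$ and $G=\kappa$. Throughout, **we assume $\kappa\ge8\sqrt d$**. Testing Assumption 2 at the corner farthest from $a^*$ shows that $\mathcal G$ is empty when $\kappa<\sqrt d$.

**Definition 1.** A game is *convex* if each $J^i$ is convex in $x^i$ on $A$. It is *strictly pseudo-convex* if, within $A$, the conditions $y^i\ne x^i$ and $\langle M^i(x),y^i-x^i\rangle\ge0$ imply $J^i(y^i,x^{-i})>J^i(x)$.

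**Definition 2.** A *$K$-digit algorithm* adaptively queries at most $t$ points of $2^{-K}\mathbb Z^n$, or of $\mathbb R^n$ if $K=\infty$. Each query returns the exact values of all $N$ costs. The algorithm then outputs $\hat a\in\mathbb R^n$. We set
$$R^{\rm ran}(t,K)=\inf\ \sup_{\mathcal G}\ \mathrm E\|\hat a-a^*\|^2,$$
where the infimum is over randomized algorithms. Restricting it to deterministic algorithms gives $R^{\det}(t,K)$.

*Remark 1.* Only the queries have finite precision. Memory, computation and communication are unrestricted. As in [1], infeasible queries are allowed, although our algorithms do not use them.

## III. Payoff-Based Learning Algorithms

The algorithms in this section combine known tools. Their role is to show that the lower bounds are sharp. Constants here depend on $N,d,\kappa$.

*1) Two-point iterates.* We modify the scheme of [1] by using the symmetric difference, as in Shamir [11]. Let $K<\infty$ and $\sigma=2^{-K/2}$. Let $[x]$ be a point of $A\cap2^{-K}\mathbb Z^n$ nearest to $x$. Start at $\mu(1)=0$. For $k=1,\dots,\lfloor t/2\rfloor$, draw a fresh standard Gaussian $Z\in\mathbb R^n$ and set
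$$m^i=\frac{J^i([\mu(k)+\sigma Z])-J^i([\mu(k)-\sigma Z])}{2\sigma}Z^i,\qquad \mu^i(k+1)=\operatorname{Proj}_{(1-\sqrt\sigma)A^i}\Big(\mu^i(k)-\frac{m^i}{k+1}\Big).\tag{1}$$
Each player uses only her own samples and payoffs.

*2) Gradient estimation across a cube.* Let $Q\subset A$ be an axis-parallel cube of side $s$, and let coordinate $k$ belong to player $i$. Parametrize the lower $k$th face of $Q$ affinely by $y(u)$, $u\in[0,1]^{n-1}$. Then
$$\frac1{|Q|}\int_QM_k=\int_{[0,1]^{n-1}}h_k(u)\,du,\qquad h_k(u)=\frac{J^i(y(u)+se_k)-J^i(y(u))}{s}.\tag{2}$$
The function $h_k$ is $2\kappa$-Lipschitz for every $s$, and each of its values costs two queries.

*3) Use of the estimates.* A coordinator can pass such estimates to the center-of-gravity method.

**Lemma 1.** *For $0<\varepsilon\le1$ there is a power of two $s\in[c\varepsilon^2,1]$ with the following property. Suppose that a subroutine, given a dyadic cube $Q\subset A$ of side $s$, returns a vector within $\varepsilon$ of the convex hull of $M(Q)$. Then $C\log(2/\varepsilon)$ calls locate $a^*$ to within $40n\varepsilon$.*

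## IV. Optimal Convergence Rates

**Theorem 1 (lower bounds).** *Let $N\ge2$, $d\ge1$, $\kappa\ge8\sqrt d$ and $t\ge1$.*

*(i) For all integers $2\le g\le N$ and $1\le K<\infty$,*
$$R^{\rm ran}(t,K)\ge c_g\Big\lfloor\frac Ng\Big\rfloor\min\Big\{1,\frac{\kappa^2}{K^3\,t^{1+2/(g-1)}}\Big\}.$$
*If $d=1$ and $\kappa\ge32g$, the bound holds already over the strictly pseudo-convex games in $\mathcal G$.*

*(ii) $R^{\det}(t,\infty)\ge c_N\min\{1,\kappa^2t^{-2/(N-1)}\}$.*

*The positive constants depend only on their subscripts.*

**Theorem 2 (upper bounds).** *For $t\ge2$, the following hold with $c,C$ depending on $N,d,\kappa$.*

*(i) On $\mathcal G$, the last iterate of (1) has mean squared error at most $14Nd\kappa^2/t+C2^{-K/4}$.*

*(ii) If $K\ge C\log t$, then*
$$R^{\rm ran}(t,K)\le\frac{C(\log t)^4}{t^{1+2/(Nd-1)}},\qquad R^{\det}(t,K)\le C\Big(\frac{\log t}t\Big)^{2/(Nd-1)}.$$

*(iii) On the convex games in $\mathcal G$, a randomized $K$-digit algorithm has mean squared error at most $C(e^{-ct}+2^{-cK})$.*

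*(iv) $R^{\rm ran}(t,\infty)\le Ce^{-ct}$.*

### A. Discussion on the established rates

*1) Sharpness.* Take $d=1$ and $g=N$, fix $N$ and $\kappa$, and let $C\log t\le K\le t^{o(1)}$. The theorems give
$$R^{\rm ran}=t^{-1-\frac2{N-1}+o(1)},\qquad R^{\det}=t^{-\frac2{N-1}+o(1)}.$$
These are the squares of Bakhvalov's rates [12] for integrating a Lipschitz function of $N-1$ variables. In our hard games, the mean equilibrium action is determined by the flux of a perturbation of the cost vector through the boundary of a cube.

*2) Comparison with the two-point rate.* Suppose a guarantee $C(d,\kappa)N^\alpha t^{-\beta}$ holds on $\mathcal G$ for all $N$ and $t$, with $K$ polylogarithmic in $Nt$. Taking $g=N$ forces $\beta\le1$, and taking $g=2$ forces $\alpha\ge1$. The leading term of Theorem 2(i) has both exponents equal to one. Randomization is essential, since the deterministic exponent tends to zero as $N$ grows.

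*3) Comparison with strongly monotone games.* Strongly monotone games are convex. With $K=t$ digits, those in $\mathcal G$ are therefore learned geometrically fast. With the same resources and $\kappa\ge64$, two-player pseudo-convex SVS games have worst-case error $\Omega(t^{-6})$.

*4) Scope.* Parts (iii) and (iv) of Theorem 2 show that Theorem 1(i) needs both non-convexity and finite precision. In particular, it does not extend to the convex class of [1]. Our bounds are minimax: the hard games depend on $t$ and $K$, and their second derivatives are not uniformly bounded. As in [1], error is measured by distance to the equilibrium.

### B. Proof of main result

Until the last step we take $d=1$. Constants depend only on $N$ and on the order of any derivative involved. Put
$$\Lambda=t^{1/(N-1)},\qquad\lambda=\frac\kappa{2N},\qquad b=\frac\lambda{4N},\qquad\Omega=[-2,2]^N.$$
Fix a smooth cutoff $\chi$ that equals one near $A$ and is supported in the interior of $\Omega$. For a smooth field $Y:\Omega\to\mathbb R^N$ and $\eta>0$, consider the game
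$$J^i(x)=(x^i)^2+\lambda\Big(N\eta\log\sum_je^{x^j/\eta}-\sum_jx^j\Big)+\chi(x)Y^i(x).\tag{3}$$
The middle term pulls the actions toward the diagonal. Along the diagonal, $Y$ acts only through its divergence. This leaves $Y$ free to oscillate without destroying stability.

**Proposition 1.** *For each $L\ge2$ there is $\eta=\eta(L,N,\kappa)>0$ with the following property. Suppose that $|\theta|\le1/2$ and*

- *$\operatorname{div}Y=-2N\theta$ and $\|\nabla Y^i\|\le b$ on $A$, for all $i$;*
- *$\|\nabla^2Y^i\|\le L$ on the ball of radius $1/L$ about $\theta\mathbf 1$, for all $i$.*

*Then the game (3) belongs to $\mathcal G$, and its equilibrium has mean $\theta$. If also $\kappa\ge32N$ and $\|\nabla^2Y^i\|\le L$ on all of $A$, the game is strictly pseudo-convex.*

*Proof.* Let $F(x)=\eta\log\sum_je^{x^j/\eta}$. Its gradient $p(x)$ is a probability vector. With $D=(\partial_iY^i)_i$, we have on $A$
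$$M(x)=2x+\lambda(Np(x)-\mathbf 1)+D(x).$$
Since $\|Np-\mathbf 1\|\le N$, we get $\|\nabla J^i\|\le2+\kappa/2+\kappa/32\le\kappa$. So Assumption 1 holds. Every smallness condition on $\eta$ below depends only on $L,N,\kappa$.

*A zero of $M$.* We have $|D^i|\le b$ and $\sum_iD^i=-2N\theta$, so $2|\theta|\le b$. Take $\eta\le\min\{1,b\}/4$ and let
$$S=\{x:\bar x=\theta,\ \|x-\theta\mathbf 1\|_\infty\le2\eta\}\subset A.$$
On $S$, $|2x^i+D^i(x)|\le3b\le\lambda/2$. Hence
$$q(x)=\frac1N\Big(\mathbf 1-\frac{2x+D(x)}\lambda\Big)$$
is a probability vector with entries in $[\frac1{2N},\frac3{2N}]$. Let $T(x)$ be the vector $(\eta\log q_i(x))_i$, translated along $\mathbf 1$ to have mean $\theta$. Then $p(T(x))=q(x)$, and $T(x)\in S$ because $\log3<2$. Brouwer's theorem gives a fixed point $a\in S$. It satisfies $M(a)=0$ and $p_i(a)\ge1/(2N)$.

*Stability.* Take $2\eta\sqrt N\le1/(2L)$. For $x\in A$, put $u=x-a$ and $\omega=\max_iu^i-\min_iu^i$. Treating the cases $\|u\|\le1/(2L)$ and $\|u\|>1/(2L)$ separately gives
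$$\|D(x)-D(a)\|_\infty\le\min\{2b,L'\|u\|\},\qquad L'=L(1+4b).$$
The entries of $D(x)-D(a)$ sum to zero, so we may subtract the midrange of $u$ when taking their inner product with $u$. Therefore
$$\langle M(x),u\rangle\ge2\|u\|^2+\lambda N\langle p(x)-p(a),u\rangle-N\omega\min\{b,L'\|u\|\}.\tag{4}$$

Suppose first that $\omega\ge4N\eta\log(2N)$. By convexity of $F$,
$$\langle p(x),u\rangle\ge F(x)-F(a)=\eta\log\sum_jp_j(a)e^{u^j/\eta}\ge\max_ju^j-\eta\log(2N).$$
Also $\langle p(a),u\rangle\le\max_ju^j-\omega/(2N)$. The middle term of (4) is thus at least $\lambda\omega/4=Nb\omega$, which covers the last term.

Otherwise, every entry of $p$ on the segment $[a,x]$ is at least $e^{-\omega/\eta}/(2N)\ge p_0:=(2N)^{-4N-1}$. The quantity $\eta\,u^\top\nabla^2F\,u$ is the variance of the coordinates of $u$ under $p$, so it is at least $p_0\omega^2/2$. For small $\eta$, the middle term of (4) is then at least $(NL'\omega)^2/4$. Moreover,
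$$NL'\omega\|u\|\le\|u\|^2+(NL'\omega)^2/4.$$
In both cases $\langle M(x),u\rangle\ge\|u\|^2$, which is Assumption 2.

*Pseudo-convexity.* If $\kappa\ge32N$, then $|2x^i+D^i|\le\lambda/4$ on $A$. At any zero of $M^i$ we then have $p_i\in[\frac3{4N},\frac5{4N}]$. For small $\eta$ this gives
$$\partial_iM^i\ge\lambda Np_i(1-p_i)/\eta-L\ge\lambda/(4\eta)-L>0.$$
As a function of $x^i$, $M^i$ therefore has at most one zero, and is negative before it and positive after it. This implies strict pseudo-convexity. ∎

We must now hide a nonzero divergence from $t$ queries. The exponent $1/(N-1)$ comes from the following inequality of Hardy type. In the next two lemmas, $X\subset\mathbb R^N$ satisfies $1\le|X|\le t$, and $\rho(x)=\operatorname{dist}(x,X)$.

**Lemma 2.** *Every $w\in C_c^\infty(\mathbb R^N)$ satisfies $\int|w|\le4\Lambda\int\rho\,\|\nabla w\|$.*

*Proof.* Let $\pi_i$ delete coordinate $i$, and let $\rho_i$ be the distance to $\pi_iX$ in $\mathbb R^{N-1}$. The set $\{\rho_i<r\}$ has volume at most $t(2r)^{N-1}$. Given $S\subset\mathbb R^{N-1}$ of finite volume, choose $r$ so that this bound equals $|S|/2$. Then
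$$\int_S\rho_i\ge\frac{r|S|}2\ge\frac{|S|^{N/(N-1)}}{8\Lambda}.$$
We have $\rho(x)\ge\rho_i(\pi_ix)$. On every line parallel to $e_i$, we also have $\int|\partial_iw|\ge2\max|w|$. With $E_s=\{|w|>s\}$, it follows that
$$\int\rho\|\nabla w\|\ge2\int_0^\infty\!\!\int_{\pi_iE_s}\rho_i\,dy\,ds\ge\frac1{4\Lambda}\int_0^\infty|\pi_iE_s|^{N/(N-1)}ds.$$
Average over $i$. By the arithmetic–geometric mean inequality and the Loomis–Whitney inequality (Appendix A), the averaged integrand is at least $|E_s|$. Finally, $\int_0^\infty|E_s|\,ds=\int|w|$. ∎

**Lemma 3.** *Suppose distinct points of $X$ are at least $\delta>0$ apart. There is a smooth field $U$ on $\mathbb R^N$ with*
$$\operatorname{div}U=1,\qquad U|_X=0,\qquad\|\nabla^kU\|\le C_k\Lambda(\rho+\delta)^{1-k}\quad(k\ge0).$$

The proof uses continuous max-flow min-cut duality [13], followed by smoothing through averaged pull-backs, as in [14].

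*Proof.* By Lemma 2, the map $\rho\nabla w\mapsto-\int w$ is a well-defined functional of norm at most $4\Lambda$ on a subspace of $L^1(\mathbb R^N;\mathbb R^N)$. The Hahn–Banach theorem gives a field with norm at most $4\Lambda\rho$ and distributional divergence one. Mollifying at radius $\delta$ gives a smooth field $F$ with
$$\operatorname{div}F=1,\qquad\|F\|\le4\Lambda(\rho+\delta).$$

Take the regularized distance (Appendix A) to $X\times\{\delta\}\subset\mathbb R^{N+1}$, and restrict it to $\mathbb R^N\times\{0\}$. This is a smooth function $r$ with
$$c(\rho+\delta)\le r\le C(\rho+\delta),\qquad\|\nabla^kr\|\le C_kr^{1-k}.\tag{5}$$
Let $\phi$ be a smooth even probability density supported in the unit ball, and set
$$U_0(x)=\int\phi(z)\Big[(1+\langle\nabla r(x),z\rangle)I-z\nabla r(x)^\top\Big]F(x+r(x)z)\,dz.$$
The matrix in brackets is the adjugate of the Jacobian of $x\mapsto x+r(x)z$. That Jacobian has determinant $1+\langle\nabla r,z\rangle$. Piola's identity (Appendix A) and the evenness of $\phi$ give
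$$\operatorname{div}U_0=\int\phi(z)(1+\langle\nabla r,z\rangle)\,dz=1.$$

Substituting $y=x+r(x)z$ writes $U_0(x)=\int\Phi(x,y)F(y)\,dy$. The kernel is supported on $\|y-x\|\le r(x)$, where $\|F(y)\|\le C\Lambda r(x)$. By (5), $\|\nabla_x^k\Phi\|\le C_kr^{-N-k}$. Hence $\|\nabla^kU_0\|\le C_k\Lambda r^{1-k}$. In particular, $\|U_0\|\le C\Lambda\delta$ on $X$.

It remains to remove these values. For each $l$, pick $j\ne l$ and a smooth $\psi$ supported in the ball of radius $1/3$, with $\psi(x)=x^j$ near $0$. The field $B_l=(\partial_j\psi)e_l-(\partial_l\psi)e_j$ is divergence-free and has $B_l(0)=e_l$. Put
$$U(x)=U_0(x)-\sum_{y\in X}\sum_lU_0^l(y)\,B_l\Big(\frac{x-y}\delta\Big).$$
The corrections at different points have disjoint supports, on which $\rho\le\delta$. Their $k$th derivatives are at most $C_k\Lambda\delta^{1-k}$. ∎

The field $U$ depends on the queries. Against randomized algorithms we need one random field that works for every query set. Let $\mathbb X=\Omega\cap2^{-K}\mathbb Z^N$.

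**Lemma 4.** *There are a constant $C_0\ge1$, a finite-dimensional Euclidean space $H$, and a linear map $f\mapsto V_f$ from $H$ to smooth divergence-free fields on $\Omega$, such that:*

*(a) For every $X\subset\mathbb X$ with $|X|\le t$, some $f\in H$ satisfies $V_f(x)=x$ on $X$ and $\|f\|\le B:=C_0\Lambda\sqrt{Kt}$.*

*(b) If $Z$ is standard Gaussian in $H$, then with probability at least $15/16$, we have $\|\nabla V_Z^i\|\le C_0K$ and $\|\nabla^2V_Z^i\|\le2^{C_0K}$ on $\Omega$ for all $i$.*

*Proof.* Put $s_j=2^{-j}$. For a tuple $f=(f_0,\dots,f_K)$ of smooth fields on $\Omega$, define
$$V_f=\sum_jf_j,\qquad\|f\|^2=\sum_{j=0}^K\sum_{k=0}^{N+3}s_j^{2k-N-2}\int_\Omega\|\nabla^kf_j\|^2.$$
Apply the Sobolev inequality (Appendix A) to $f_j$ on cubes of side $s_j$, and then Cauchy–Schwarz in $j$. This gives, on $\Omega$,
$$\|\nabla V_f\|\le C\sqrt K\,\|f\|,\qquad\|\nabla^2V_f\|\le C2^K\|f\|.\tag{6}$$

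For a nonempty $X$, take $U$ and $r$ from Lemma 3 and its proof, with $\delta=2^{-K}$. The field $x-NU(x)$ is divergence-free and equals $x$ on $X$. We split it by distance to $X$. Let $\zeta$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\zeta_{-1}=0$, $\zeta_K=1$, and $\zeta_j=\zeta(r/s_j)$ for $0\le j<K$. Define
$$f_j^X=-N(\zeta_j-\zeta_{j-1})U,$$
and add the field $x$ to $f_0^X$. Then $V_{f^X}=x-NU$.

On the support of $\zeta_j-\zeta_{j-1}$ in $\Omega$, we have $cs_j\le r\le Cs_j$. So $f_j^X$ is supported on a set of volume at most $Cts_j^N$, and $\|\nabla^kf_j^X\|\le C\Lambda s_j^{1-k}$. Each $j$ thus contributes at most $Ct\Lambda^2$ to $\|f^X\|^2$, and $\|f^X\|\le C\Lambda\sqrt{Kt}$.

Within the span of the finitely many tuples $f^X$, let $H$ be the orthogonal complement of $\{f:V_f|_{\mathbb X}=0\}$. Projecting $f^X$ onto $H$ preserves its grid values and does not increase its norm. This proves (a). It also gives $\dim H\le N|\mathbb X|\le2^{CK}$.

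With probability at least $31/32$, $\|Z\|^2\le32\dim H$. By (6), the second derivatives of $V_Z$ are then at most $2^{C'K}$. Take a $2^{-C'K}$-net of $\Omega$ with at most $2^{CK}$ points. At each of these points, every first derivative of $V_Z$ is a centered Gaussian with variance at most $CK$, again by (6). By a union bound, all of them are at most $CK$ in absolute value with probability at least $31/32$. The bound on second derivatives extends this estimate to $\Omega$, proving (b). ∎

**Lemma 5.** *Let a deterministic algorithm query the field $V_Z(x)-hx$ adaptively at up to $t$ points of $\mathbb X$, and let $P_h$ be the law of its observations. Then $\mathrm{KL}(P_h\|P_0)\le h^2B^2/2$.*

*Proof.* Split each answer into $N$ scalar observations. These have the form $y_k=\langle\ell_k,Z\rangle-h\xi_k$, where $\ell_k\in H$ and the query coordinate $\xi_k$ are determined by the past. Apply Gram–Schmidt to get $v_k=\sum_{j\le k}\alpha_{kj}\ell_j$, taking all coefficients to be zero when $\ell_k$ lies in the span of its predecessors. Put $\beta_k=\sum_{j\le k}\alpha_{kj}\xi_j$, which is also determined by the past.

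For every transcript, Lemma 4(a) gives $f$ with $\|f\|\le B$ and $\xi_k=\langle\ell_k,f\rangle$ for all $k$. Hence $\beta_k=\langle v_k,f\rangle$, and Bessel's inequality gives $\sum_k\beta_k^2\le B^2$.

Every linear relation among the $\ell_k$ also holds among the $\xi_k$. So when $v_k=0$, the observation $y_k$ is the same function of the past under both laws. When $v_k\ne0$, observing $y_k$ is equivalent to observing $\langle v_k,Z\rangle-h\beta_k$. Given the past, the component of $Z$ orthogonal to $\ell_1,\dots,\ell_{k-1}$ is still standard Gaussian. This observation therefore has conditional law $\mathcal N(-h\beta_k,1)$. The chain rule gives $\mathrm{KL}(P_h\|P_0)=\frac{h^2}2\mathrm E_h\sum_k\beta_k^2$. ∎

*Proof of Theorem 1.*

*Randomized algorithms, $g=N$.* Set
$$\tau=\frac b{2C_0K},\qquad\theta_0=\min\Big\{\frac12,\frac\tau{4B}\Big\},\qquad L=\max\{2,\tau2^{C_0K}\},$$
and fix $\eta$ by Proposition 1. Draw $\theta$ uniformly from $\{0,\theta_0\}$, independently of $Z$. Let $V=V_Z$ on the event of Lemma 4(b), and $V=0$ otherwise. Use the game (3) with
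$$Y(x)=\tau V(x)-2\theta x.$$
Here $\operatorname{div}Y=-2N\theta$, $\|\nabla Y^i\|\le b/2+2\theta_0\le b$, and $\|\nabla^2Y^i\|\le L$. By Proposition 1, every such game lies in $\mathcal G$ and has an equilibrium of mean $\theta$. It is strictly pseudo-convex if $\kappa\ge32N$.

Condition on the algorithm's own randomness. A query in $\Omega$ reveals at most $Y(x)$, and any other query reveals nothing. If $V$ were always $V_Z$, Lemma 5 with $h=2\theta_0/\tau\le1/(2B)$ would bound the relative entropy between the two hypotheses by $1/8$. Pinsker's inequality would then bound their total variation distance by $1/4$. Replacing $V_Z$ by $V$ changes each law by at most $1/16$, so the actual distance is at most $3/8$.

Let $\hat\theta$ be the mean of $\hat a$. Then $\|\hat a-a^*\|^2\ge(\hat\theta-\theta)^2$. Since $\hat\theta^2+(\hat\theta-\theta_0)^2\ge\theta_0^2/2$, integrating over the common part of the two laws gives
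$$\mathrm E\|\hat a-a^*\|^2\ge\frac12\cdot\frac{\theta_0^2}2\cdot\frac58\ge c_N\min\Big\{1,\frac{\kappa^2}{K^3t\Lambda^2}\Big\}.\tag{7}$$

*Deterministic algorithms.* With the constants of Lemma 3, set
$$\theta_0=\min\Big\{\frac12,\frac b{2NC_1\Lambda}\Big\},\qquad L=\max\Big\{\frac{8t}{\theta_0},\,16NC_2\Lambda t\Big\},$$
and fix $\eta$ by Proposition 1. Run the algorithm on (3) with $Y=0$, and let $X$ be its set of queries, which we may assume is nonempty.

Among $t+1$ equally spaced values $\theta$ from $\theta_0/2$ to $\theta_0$, one satisfies $\rho(\theta\mathbf 1)\ge\theta_0/(4t)$. Take $U$ from Lemma 3 with any admissible $\delta$, and put $Y=-2N\theta U$. Then $\operatorname{div}Y=-2N\theta$ and $\|\nabla Y^i\|\le b$. On the ball of radius $1/L$ about $\theta\mathbf 1$ we have $\rho\ge\theta_0/(8t)$, so $\|\nabla^2Y^i\|\le L$ there.

Proposition 1 places both games in $\mathcal G$. They agree on $X$, so the algorithm gives the same output in both. Their equilibria are at least $\theta_0/2$ apart, so one of the two squared errors is at least $\theta_0^2/16$.

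*General $g$ and $d$.* Form $\lfloor N/g\rfloor$ groups of $g$ players. Give each group an independent copy of the $g$-player random game above, and give each remaining player the cost $(x^i)^2$. The stability inequalities add. Conditionally on the other groups' games, (7) applies to each group with $g$ in place of $N$, and the squared errors add.

For $d>1$, use either construction on the players' first coordinates and replace $(x^i)^2$ by $\|x^i\|^2$. This reveals nothing new and preserves Assumption 2. The gradients are at most $2\sqrt d+\kappa/2+\kappa/32\le\kappa$. ∎

## V. Illustrative Example

Take $N=2$, $\kappa=64$ and $|\theta|\le1/2$, so that $b=2$. For small $h>0$, use (3) with
$$Y^1=-2\theta x^1+h\sin\frac{x^1}h\cos\frac{x^2}h,\qquad Y^2=-2\theta x^2-h\cos\frac{x^1}h\sin\frac{x^2}h.$$
For small enough $\eta$, Proposition 1 makes this game strictly pseudo-convex, with an SVS equilibrium of mean $\theta$.

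The two marginal costs contain the terms $\pm\cos(x^1/h)\cos(x^2/h)$, which can be much larger than $\theta$. These cancel when added at the same profile. Finite differences, however, average them over a horizontal segment for one player and a vertical segment for the other, so the cancellation is in general lost. Steps much shorter than $h$ restore it. The field of Lemma 4 prevents this remedy by fluctuating at all $K$ available scales.

## VI. Conclusion

For non-convex SVS games with bounded gradients and scalar actions, queried with between $C\log t$ and $t^{o(1)}$ digits, exact payoffs give the same exponents as numerical integration in dimension $N-1$. The two-point exponent of [1] can be raised by exactly $2/(N-1)$, a gain that vanishes as the number of players grows.

Two questions remain open. For $d>1$, we have shown only that the randomized exponent lies between $1+2/(Nd-1)$ and $1+2/(N-1)$. Also, our algorithm that improves on $1/t$ uses a coordinator, and we do not know whether uncoupled players can match it.

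## Appendix

### A. Auxiliary results

- **Loomis–Whitney inequality [15].** A bounded open set $E\subset\mathbb R^N$ satisfies $|E|^{N-1}\le\prod_i|\pi_iE|$.
- **Regularized distance [16, Ch. VI, Thm. 2].** For a nonempty closed set $E\subset\mathbb R^m$, there is a smooth function $r$ on its complement, comparable to $\operatorname{dist}(\cdot,E)$, with $\|\nabla^kr\|\le C_kr^{1-k}$. The constants do not depend on $E$.
- **Piola's identity.** For smooth $\Psi,F:\mathbb R^N\to\mathbb R^N$, we have $\operatorname{div}[\operatorname{adj}(D\Psi)(F\circ\Psi)]=\det(D\Psi)\,(\operatorname{div}F)\circ\Psi$.
- **Sobolev inequality.** On a cube $Q\subset\mathbb R^N$ of side $s$, for $l=1,2$, we have $s^{2l}\sup_Q\|\nabla^lf\|^2\le C\sum_{k\le N+3}s^{2k-N}\int_Q\|\nabla^kf\|^2$.
- **Grünbaum's inequality [17].** A closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.

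### B. Proofs of the upper bounds

Constants here depend on $N,d,\kappa$.

*Proof of Lemma 1.* Let $x,y\in Q$. Assumptions 1 and 2 give
$$\langle M(y),x-a^*\rangle\ge\|x-a^*\|^2-Cs.$$
This extends to the convex hull of $M(Q)$. Choose the largest power of two $s\le1$ with $Cs\le\varepsilon^2/2$. The returned vector $v$ then satisfies $\|v\|\le C$ and
$$\langle v,x-a^*\rangle\ge\tfrac12\|x-a^*\|^2-\varepsilon^2.\tag{8}$$

Start with $S=A$. Let $x$ be the centroid of $S$, call the subroutine on a cube containing $x$, and replace $S$ by
$$\{y\in S:\langle v,x-y\rangle\ge\tfrac12\|x-y\|^2-2\varepsilon^2\}.$$
These sets are convex. By (8), they contain every point of $A$ within $c\varepsilon^2$ of $a^*$, so their volume is at least $c\varepsilon^{2n}$.

Each step removes all $y$ with $\langle v,x-y\rangle\le0$ and $\|x-y\|>2\varepsilon$. By Grünbaum's inequality, the first condition holds on at least a fraction $1/e$ of $S$. Every section of $S$ orthogonal to a diameter has area at most $n|S|/\operatorname{diam}S$, as one sees by forming cones to the endpoints of that diameter. The ball of radius $2\varepsilon$ about $x$ therefore contains at most a fraction $4n\varepsilon/\operatorname{diam}S$ of $S$.

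While $\operatorname{diam}S>40n\varepsilon$, each step thus removes at least a fraction $1/e-1/10>1/4$ of the volume. This can happen at most $C\log(2/\varepsilon)$ times. Afterwards, output any point of $S$. ∎

*Proof of Theorem 2.* (i) Let $\hat J^i=J^i\circ\operatorname{Proj}_A$. This function is $\kappa$-Lipschitz on $\mathbb R^n$. Define
$$\hat m^i=\varphi_i(Z)Z^i,\qquad\varphi_i(Z)=\frac{\hat J^i(\mu+\sigma Z)-\hat J^i(\mu-\sigma Z)}{2\sigma}.$$
Since $2^{-K}=\sigma^2$, we have $\|m-\hat m\|\le C\sigma\|Z\|$.

The function $\varphi_i$ is odd and $\kappa$-Lipschitz. Gaussian concentration gives $\Pr(|\varphi_i|>u)\le2e^{-u^2/(2\kappa^2)}$, so $\mathrm E\varphi_i^4\le16\kappa^4$. As $\mathrm E\|Z^i\|^4\le3d^2$, Cauchy–Schwarz gives $\mathrm E\|\hat m\|^2\le7n\kappa^2$.

Gaussian integration by parts gives $\mathrm E\hat m=\mathrm E\hat M(\mu+\sigma Z)$, where $\hat M$ is the almost-everywhere pseudo-gradient of the costs $\hat J^i$. It is bounded and equals $M$ inside $A$. For $\mu\in(1-\sqrt\sigma)A$, Chebyshev's inequality gives $\Pr(\mu+\sigma Z\notin A)\le n\sigma$. With $a_\sigma=(1-\sqrt\sigma)a^*$, Assumption 2 now yields
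$$\langle\mathrm Em,\mu-a_\sigma\rangle\ge\|\mu-a_\sigma\|^2-C\sqrt\sigma.$$
Since projection is non-expansive, $u_k=\mathrm E\|\mu(k)-a_\sigma\|^2$ satisfies
$$u_{k+1}\le\frac{k-1}{k+1}u_k+\frac{C\sqrt\sigma}{k+1}+\frac{7n\kappa^2}{(k+1)^2}.$$
Multiply by $k(k+1)$ and sum up to $T=\lfloor t/2\rfloor$. This gives $u_{T+1}\le14n\kappa^2/t+C\sqrt\sigma$. Replacing $a_\sigma$ by $a^*$ adds at most $C\sqrt\sigma=C2^{-K/4}$.

The remaining parts use Lemma 1. We always stop after the prescribed number of calls and output a point of $A$, so a failed subroutine costs at most $4n$ in squared error. By enlarging $C$, we may assume that $t$ and $K$ are large.

(ii) Divide $[0,1]^{n-1}$ into $m=q^{n-1}$ equal cubes, and estimate (2) by averaging $h_k$ over one point from each. The oscillation of $h_k$ on a cube is at most $C/q$, so midpoints give error at most $C/q$. Independent uniform points give an unbiased estimate. By Hoeffding's inequality, its error is at most $Cq^{-1}\sqrt{(\log t)/m}$, except with probability $t^{-4}$.

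In each case, take $\varepsilon$ to be $2\sqrt n$ times the error bound. For $m\le t$ we have $\varepsilon\ge t^{-2}$, so Lemma 1 needs at most $C\log t$ calls, each using $2nm$ queries. We may therefore take $m$ of order $t/\log t$. Rounding the queries changes the estimated vector by at most $C2^{-K}/s$, which is below $\varepsilon/2$ when $K\ge C\log t$. The squared error is at most $C\varepsilon^2$, and failures add at most $Ct^{-3}$. This gives both rates.

(iii) We use finite differences at a random point, following the idea of [18]. Let $K<\infty$ and $\delta=2^{-K}$. Choose $y$ uniformly among the grid points of the half-open cube $Q$. For coordinate $k$ of player $i$, put $v_k=(J^i(y+\delta e_k)-J^i(y))/\delta$. Convexity gives
$$0\le v_k-M_k(y)\le M_k(y+\delta e_k)-M_k(y).$$
The right side telescopes along grid lines, so its mean is at most $2\kappa\delta/s$. A call uses $n+1$ queries and, by Markov's inequality, fails with probability at most $C\delta/\varepsilon^3$.

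Take $\varepsilon=\max\{e^{-ct},\delta^{1/6}\}$, with $c$ small enough to meet the query budget. Then $\delta\le s$ for large $K$, and the mean squared error is at most $C\varepsilon^2+C\varepsilon^3\log(2/\varepsilon)\le C\varepsilon^2$. The case $K=\infty$ follows from (iv).

(iv) We use the standard martingale argument for differentiability at most scales. Fix large integers $q$ and $I$. Let $\mathcal P_j$ partition $Q$ into cubes of side $sq^{-j}$. Let $\mathcal P_j^k$ refine $\mathcal P_j$ into columns, by dividing every side except the $k$th into $q$ parts. For each $k$, the partitions $\mathcal P_0,\mathcal P_0^k,\mathcal P_1,\mathcal P_1^k,\dots$ are nested.

For $y$ uniform in $Q$, the averages of $M_k$ over the cells containing $y$ form a martingale bounded by $\kappa$. Draw $j$ uniformly from $\{0,\dots,I-1\}$. By orthogonality of the increments, the averages over the $\mathcal P_j$-cube and the $\mathcal P_j^k$-column containing $y$ differ by at most $\kappa^2/I$ in mean square.

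Since $h_k$ in (2) is $2\kappa$-Lipschitz, one difference quotient along the column gives its average to within $C/q$. Thus $2n$ queries estimate the average of $M$ over a subcube of $Q$, with any prescribed accuracy and confidence. Apply Lemma 1 with $\varepsilon=e^{-ct}$, choosing $q$ and $I$ so that the total failure probability is at most $\varepsilon^2$. ∎
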